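\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\bar{c}}
\newcommand{\uq}{\bar{q}}

\begin{document}

\title{Optimal Multi-Unit Combinatorial Procurement with Single Minded Bidders, without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gujar and Narahari found the optimal auction for procuring multiple units of multiple items from single minded sellers with private costs and capacities, provided that virtual costs are regular. We remove this condition. Sellers are independent and cannot overstate capacity, quantities are divisible, and costs have positive conditional densities on bounded intervals. We prove that an optimal Bayesian incentive compatible auction exists. It can use the winner determination program and the payment formula of the regular case, with suitable tie-breaking and with new virtual costs that solve an explicit concave program. We also find the exact limit of the classical theory. Consider a seller with a continuous density and capacity bounded away from zero. Dominant strategy auctions are optimal in every market in which he faces regular rivals if and only if his ironed virtual cost is non-increasing in capacity.
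\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}

A buyer needs given quantities of several items. Each seller offers one fixed bundle, and he alone knows his unit cost $c$ and his capacity $q$. An \emph{optimal auction} meets the demand at the least expected payment, subject to Bayesian incentive compatibility (BIC) and interim individual rationality (IR). Dominant strategy incentive compatibility (DSIC) is the stronger requirement that truthful bidding be best against every profile of rival bids.

The known solution relies on \emph{regularity}: the virtual cost
\[
H(c,q)=c+\frac{F(c|q)}{f(c|q)}
\]
must be non-decreasing in $c$ and non-increasing in $q$. The second requirement implies that large sellers are stochastically at least as expensive as small ones, so it excludes economies of scale. When it fails, a seller may gain by hiding capacity, and ironing in $c$ does not prevent this.

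\subsection{Contributions and Outline}

Myerson \cite{Myerson} solved the single unit problem, and Ledyard \cite{Ledyard} extended it to single minded bidders. Iyengar and Kumar \cite{IK} and Malakhov and Vohra \cite{MV} treated private capacities for one item under monotonicity conditions on the prior. Gujar and Narahari \cite{GN} characterized BIC and IR for multiple units of multiple items and obtained a DSIC optimal auction under regularity. Their program for general priors omits the constraint that rents increase with capacity, so it is only a relaxation. Later work on capacitated procurement \cite{Bhat} keeps the regularity assumption.

Irregular priors with one-sided misreports have been solved for one buyer in the FedEx problem \cite{FedEx,DGSSW}, and in a two-buyer model with deadlines \cite{Mierendorff}. With many bidders, optimal virtual values come from linear programming duality when types are finite \cite{CDaW,CDeW}. For continuous types, Kolesnikov et al.\ \cite{KSTZ} prove strong duality for identically distributed additive buyers. Yin \cite{Yin} solves the uniform case of that model and shows that DSIC is strictly worse there. Alaei et al.\ \cite{AFHH} give conditions under which virtual values do not depend on the rivals, and Weinberg and Zhou \cite{WZ} show that this can fail for FedEx bidders. These results do not cover continuous costs with private capacities and covering constraints. Our contributions are as follows.
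\begin{enumerate}
\item In the model of \cite{GN}, with no regularity condition, we prove that an optimal auction exists and minimizes total virtual cost. The virtual costs are integrable functions that attain the maximum in an explicit concave program (Theorem \ref{thm:main}).
\item We show that the payment formula of the regular case remains optimal. Lump sums could induce sellers to reveal capacity, but an optimal auction never needs them. The auction can be chosen ex post IR, with truthful cost reports dominant for each fixed capacity report (Theorem \ref{thm:main}).
\item For continuous densities and capacities bounded away from zero, we give a necessary and sufficient condition on a seller's prior for DSIC to be costless in all markets with regular rivals. The same condition decides whether one virtual cost serves him in all these markets (Theorem \ref{thm:dsic}).
\end{enumerate}
We do not obtain a closed form for general priors, and the tie-breaking rule comes from a limiting argument. Theorem \ref{thm:dsic} shows that the dependence of virtual costs on the whole market cannot be avoided.

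Section 2 gives the model. Section 3 derives the optimal auction, Section 4 treats dominant strategies, and Section 5 concludes.

\section{The Model}

The buyer demands $D_j$ units of item $j$. Seller $i\in\{1,\dots,n\}$ has a known bundle $B_i$ and a private type $\theta_i=(c_i,q_i)\in\Theta_i=[\lc_i,\uc_i]\times Q_i$. Here $0\le\lc_i<\uc_i<\infty$, and $Q_i\subset[0,\infty)$ is a bounded Borel set. At the capacity profile $q$ the feasible allocations are
\[
\F(q)=\Big\{x\in\mathbb R^n:\ 0\le x_i\le q_i\ \ \forall i,\quad \sum_{i:\,j\in B_i}x_i\ge D_j\ \ \forall j\Big\}.
\]
A \emph{market} consists of demands, bundles and priors satisfying the following assumptions.
\begin{itemize}
\item The set $\F(q)$ is nonempty for every $q\in\prod_iQ_i$.
\item Types are independent across sellers. Capacities may have any distribution. Given $q_i$, the cost has a positive density $f_i(c_i|q_i)$ on $[\lc_i,\uc_i]$, which is jointly Borel.
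\item A seller may report any cost and any capacity in $Q_i$ not above his own. His utility is his payment minus $c_ix_i$, and he is risk neutral.
\end{itemize}
An auction is a pair of Borel rules $x(\theta)\in\F(q)$ and $t(\theta)$, with $t_i$ integrable for each fixed bid of seller $i$. Lotteries add nothing, since $\F(q)$ is convex. Table \ref{tab} lists the notation. We drop the index $i$ when only one seller is involved.

\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|l|l|}
\hline
$\E_{-i}$ & Expectation over the types of the rivals of seller $i$\\ \hline
$X_i,\ U_i$ & Interim quantity $\E_{-i}x_i$ and rent $\E_{-i}[t_i-c_ix_i]$\\ \hline
$\pi_i(X,U)$ & Expected payment $\E[c_iX+U]$\\ \hline
$H_i,\ \bar H_i$ & Classical virtual cost and its ironed version\\ \hline
$\ell_i(q_{-i})$ & Least quantity needed from seller $i$ when his rivals\\
 & supply their full capacities\\ \hline
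$m_i,\ \Delta$ & $m_i=\E\ell_i$ and $\Delta=\sum_i\uc_im_i$\\ \hline
$\OPT$ & Infimum of the expected cost over BIC and IR auctions\\ \hline
\end{tabular}
\end{table}

Every feasible $x$ has $\ell_i\le x_i\le q_i$, and $(\ell_i,q_{-i})$ is feasible. Raising a coordinate of a feasible $x$, up to capacity, preserves feasibility.

\subsection{Some Preliminaries}

\begin{definition}
A \emph{schedule} is a pair of non-negative Borel functions $(X,U)$ on $\Theta_i$ such that $X$ is bounded and non-increasing in $c$, $U$ is non-decreasing in $q$, and
\[
U(c,q)=U(\uc,q)+\int_c^{\uc}X(s,q)\,ds .
\]
\end{definition}

By \cite[Theorem 3.1]{GN}, an auction is BIC and IR if and only if every $(X_i,U_i)$ is a schedule. Its cost is then $\sum_i\pi_i(X_i,U_i)$. The same conditions, imposed for each fixed $\theta_{-i}$, characterize DSIC with ex post IR. Schedules form a convex cone.

We use Myerson's ironing \cite{Myerson} separately at each capacity. For an integrable $h\ge0$, let $\bar h(c,q)$ be the slope at $F(c|q)$ of the greatest convex minorant of $s\mapsto\int_0^sh(F^{-1}(u|q),q)\,du$. Then $\bar h$ is non-decreasing in $c$, and
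\begin{equation}\label{eq:iron}
\bar h=\E[h\mid\bar h,q],\qquad \E[\bar hX]\le\E[hX]
\end{equation}
for every bounded $X$ that is non-increasing in $c$. Integration by parts gives $\E[\bar H|q]=\E[H|q]=\uc$ and, for every schedule,
\begin{equation}\label{eq:myerson}
\pi(X,U)=\E[HX]+\E U(\uc,q)\ \ge\ \E[\bar HX]+\E U(\uc,q).
\end{equation}

\begin{lemma}\label{lem:lp}
Let $x(h,q)$ be the minimizer of $\sum_ih_ix_i$ over $\F(q)$ that has least Euclidean norm. Then $x_i(h,q)$ is non-increasing in $h_i$ and non-decreasing in $q_i$.
\end{lemma}
\begin{proof}
Adding the optimality inequalities for $h_i$ and $h_i'$ gives $(h_i'-h_i)(x_i'-x_i)\le0$. Now raise $q_i$. If the new solution has $x_i'\le q_i$, it was feasible before and so equals the old solution. Otherwise $x_i'>q_i\ge x_i$.
\end{proof}

\section{Optimal Procurement Auction without Regularity}

We begin with a prior for which the auction of \cite{GN} can be manipulated.

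\begin{example}\label{ex:one}
Fix $0<a<1$, and let types have the density $1+a(1-2c)(2q-3)$ on $[0,1]\times[1,2]$. Large sellers then tend to be cheap. With $\kappa=a(2q-3)$,
\[
H(c,q)=c+c\,\frac{1+\kappa(1-c)}{1+\kappa(1-2c)} .
\]
For $q\ge3/2$ this is increasing in $c$, so it needs no ironing. It is also strictly increasing in $q$ when $c>0$. Suppose two such sellers compete for one unit, and the lower virtual cost wins. A seller of capacity $2$ wins more often at every cost in $(0,1)$ if he reports capacity $3/2$. His rent $\int_c^1X$ therefore rises.
\end{example}

\subsection{Necessary and Sufficient Conditions for a Virtual Cost}

\begin{definition}\label{def:adm}
A Borel function $\psi:\Theta_i\to[0,\infty)$ is \emph{admissible} if there is a \emph{multiplier} $A:[\lc,\infty)\times\mathbb R\to[0,\infty)$ with the following properties. It is convex in its first argument $p$, it vanishes at $p=\lc$, and it vanishes when its second argument is large. For all $p\ge\lc$ and $s<s'$,
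\begin{equation}\label{eq:adm}
A(p,s)-A(p,s')\ \le\ \E\big[(p-\psi)\,\one\{c\le p,\ s\le q<s'\}\big].
\end{equation}
\end{definition}

The function $\bar H$ is admissible with $A=0$. If types have a joint density $f(c,q)$, $A$ is smooth and \eqref{eq:adm} is tight, then differentiation gives
\[
\psi(c,q)=H(c,q)+\frac{\partial_p\partial_sA(c,q)}{f(c,q)} .
\]
The multiplier thus moves virtual cost between capacity levels. It is a continuous analogue of the recursively ironed revenue curves of Fiat et al.\ \cite{FedEx}.

\begin{theorem}\label{thm:adm}
A Borel function $\psi\ge0$ is admissible if and only if
\begin{equation}\label{eq:valid}
\E[\psi X]\le\pi(X,U)\quad\text{for every schedule }(X,U).
\end{equation}
In that case $\E\psi\le\uc$.
\end{theorem}

\begin{proof}
Suppose \eqref{eq:valid} holds. The schedule $(1,\uc-c)$ gives $\E\psi\le\uc$. Define
\[
A(p,s)=\inf\ \E\big[(cX+U-\psi X)\one\{q\ge s\}\big],
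\]
where the infimum is over schedules with $U(c,q)\ge(p-c)^+$ whenever $q\ge s$.

A schedule multiplied by $\one\{q\ge s\}$ is a schedule, so $A\ge0$. The posted price $(\one\{c\le p\},(p-c)^+)$ shows that $A$ is finite. The zero schedule gives $A(\lc,s)=0$, and $A=0$ for $s>\sup Q$. Since $(p-c)^+$ is convex in $p$, so is $A$. Now take a schedule that competes in $A(p,s')$, and replace it by the posted price $p$ at capacities below $s'$. The result is a schedule that competes in $A(p,s)$. This proves \eqref{eq:adm}.

Conversely, let $\psi$ be admissible. Taking $s$ small and $s'$ large in \eqref{eq:adm}, with $p=\uc$, gives $\E\psi\le\uc$. Taking $s'$ large also gives $A(p,s)\le p$.

First consider a schedule that is zero for $q<s_1$ and equals $(X_k,U_k)$ on the cell $C_k=\{s_k\le q<s_{k+1}\}$, for $k=1,\dots,N$. Here $s_{N+1}>\sup Q$ and $A(\cdot,s_{N+1})=0$. By convexity there are finite measures $\nu_k$ on $(\lc,\uc]$ and $\beta_k$ on $[\lc,\infty)$, and numbers $r_k\ge0$, such that
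\[
U_k(c)=r_k+\int(p-c)^+d\nu_k(p),\qquad A(p,s_k)=\int(p-c)^+d\beta_k(c).
\]
Moreover $X_k(c)=\nu_k([c,\uc])$ almost everywhere. Extend $U_k$ by the constant $r_k$ beyond $\uc$, and write $|\beta|$ for total mass. Dividing \eqref{eq:adm} by $p$ and letting $p\to\infty$ gives $|\beta_k|-|\beta_{k+1}|\le\Pr(C_k)$. Hence
\begin{align*}
\E[(cX+U-\psi X)\one_{C_k}]
&=r_k\Pr(C_k)+\int\E[(p-\psi)\one\{c\le p\}\one_{C_k}]\,d\nu_k(p)\\
&\ge\int U_k\,d\beta_k-\int U_k\,d\beta_{k+1}.
\end{align*}
As $\beta_{N+1}=0$, the right sides sum to
\[
\int U_1\,d\beta_1+\sum_{k\ge2}\int(U_k-U_{k-1})\,d\beta_k\ \ge\ 0 .
\]

Now take any schedule. Choose a countable dense set $S\subset Q$ that contains the points of $Q$ isolated from the left, and the discontinuities of the monotone functions $U(c,\cdot)$ for rational $c$. Let finite sets $S_N$ increase to $S$. Round each capacity down to $S_N$, using the zero schedule below $\min S_N$. This gives schedules $(X^N,U^N)$ of the kind just treated.

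The functions $U(\cdot,q)$ are uniformly Lipschitz, so $U^N\uparrow U$ pointwise. By convexity, $X^N\to X$ wherever $U$ is differentiable in $c$, which is almost surely. Monotone and dominated convergence give \eqref{eq:valid}.
\end{proof}

For admissible $\psi=(\psi_1,\dots,\psi_n)$ define
\[
W(\psi,q)=\min_{x\in\F(q)}\sum_i\psi_i\,(x_i-\ell_i),\qquad J(\psi)=\Delta+\E\,W(\psi(\theta),q).
\]
The functional $J$ is concave. It prices unavoidable purchases at the highest cost and all other purchases at virtual cost. If $\E\psi_i=\uc_i$ for all $i$, or if all $\ell_i$ vanish, then $J(\psi)=\E\min_x\sum_i\psi_ix_i$.

If a schedule has $X\ge m_i$, then $(X-m_i,\ U-m_i(\uc_i-c))$ is also a schedule. Theorem \ref{thm:adm} therefore gives
\begin{equation}\label{eq:one}
\pi_i(X,U)\ \ge\ \uc_im_i+\E[\psi_i(X-m_i)].
\end{equation}
Since $\ell_i$ is independent of $\theta_i$, every BIC and IR auction satisfies
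\begin{equation}\label{eq:weak}
\text{cost}\ \ge\ \Delta+\E\sum_i\psi_i\,(x_i-\ell_i)\ \ge\ J(\psi).
\end{equation}

\subsection{Allocation and Payment Rules}

\begin{theorem}\label{thm:main}
The following statements hold in every market.
\begin{enumerate}
\item $\OPT=\max\{J(\psi):\psi_1,\dots,\psi_n\text{ admissible}\}$. The maximum is attained by some $\psi^*$ with each $\psi_i^*$ non-decreasing in cost on $(\lc_i,\uc_i)$.
\item An optimal auction exists. In every optimal auction, almost surely, $U_i(\uc_i,q_i)=0$ for all $i$ and the allocation solves
\begin{equation}\label{eq:lp}
\min\ \sum_i\psi_i^*(c_i,q_i)\,x_i\quad\text{subject to}\quad x\in\F(q).
\end{equation}
\item There is an optimal auction in which $x_i$ is non-increasing in $c_i$ at every profile and
\begin{equation}\label{eq:pay}
t_i(\theta)=c_ix_i(\theta)+\int_{c_i}^{\uc_i}x_i(s,q_i,\theta_{-i})\,ds .
\end{equation}
It is ex post IR. For each fixed capacity report, the true cost is a best response to every profile of rival bids.
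\end{enumerate}
\end{theorem}

We first show how to turn schedules into an auction. The idea of obtaining ex post monotonicity by minimizing a quadratic norm is due to Gershkov et al.\ \cite{GGKMS}, who work with one-dimensional types.

\begin{lemma}\label{lem:impl}
Let $(X_i,U_i)$ be schedules with $m_i\le X_i\le q_i$ everywhere. Suppose that a feasible rule $x$ has $\E_{-i}x_i\le X_i$ almost surely, for all $i$. Then there is a BIC and IR auction with rents $U_i$ and cost $\sum_i\pi_i(X_i,U_i)$. Its allocation to seller $i$ is non-increasing in $c_i$ at every profile, and its payment is \eqref{eq:pay} plus $U_i(\uc_i,q_i)$.
\end{lemma}

\begin{proof}
Replace $x_i$ by $x_i+\lambda_i(\theta_i)(q_i-x_i)$ for a suitable $\lambda_i\in[0,1]$. We may then assume $\E_{-i}x_i=X_i$ almost surely.

The feasible rules form a closed, bounded, convex subset of $L^2$. For $\varepsilon>0$, let $y^\varepsilon$ minimize
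\[
\varepsilon\,\E|y|^2+\sum_i\E(\E_{-i}y_i-X_i)^2
\]
over this set. Comparison with $x$ shows that $\E_{-i}y_i^\varepsilon\to X_i$ in $L^2$ as $\varepsilon\to0$. Put $\eta_i=(X_i-\E_{-i}y_i^\varepsilon)/\varepsilon$. The first order condition says that $y^\varepsilon=\Pi_q(\eta)$ almost surely, where $\Pi_q$ is the Euclidean projection onto $\F(q)$.

Projections are continuous monotone maps. Hence $G_i(v,q_i)=\E_{-i}[\Pi_q(v,\eta_{-i})]_i$ is bounded, continuous and non-decreasing in $v$. Almost surely,
\[
\varepsilon\eta_i+G_i(\eta_i,q_i)=X_i(c_i,q_i).
\]
This equation has a unique solution $\eta_i$ at every type, and the solution is non-increasing in $c_i$. Redefine $\eta_i$ to be this solution, and put $y^\varepsilon=\Pi_q(\eta)$ everywhere. Only null sets are affected. Now $y_i^\varepsilon$ is non-increasing in $c_i$ at every profile.

By weak compactness and Mazur's lemma, some convex combinations of the $y^\varepsilon$, with $\varepsilon\to0$, converge almost surely. Let $y$ be their coordinatewise upper limit. It is monotone in the same sense. It is feasible everywhere, because it respects capacities and dominates a cluster point. Also $\E_{-i}y_i=X_i$ almost surely.

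It remains to treat exceptional capacities. Call $q_i$ \emph{good} if the last equality holds for almost every $c_i$. Almost every capacity is good. If some rival of $i$ reports a capacity that is not good, reset $y_i=q_i$. If only the capacity of $i$ is not good, reset
\[
y_i=\ell_i+\frac{X_i-m_i}{q_i-m_i}\,(q_i-\ell_i),\qquad\text{with }0/0=0 .
\]
Feasibility and monotonicity are preserved. Now $\E_{-i}y_i=X_i$ for almost every cost at \emph{every} capacity. The stated payments therefore give the rents $U_i$, and the interim pairs are schedules.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Steps 1--4 we assume that $\Pr(q_i\ge s)>0$ for all $s\in Q_i$. This is arranged by deleting a null set of top capacities, which Step 5 restores. Let $\uq$ be an upper bound on all capacities.

\smallskip\noindent\emph{Step 1: a compactness argument.}
Let $\A\subset\mathbb R\times\prod_iL^2(\Theta_i)$ be the set of pairs $(\tau,\xi)$ for which some feasible rule $x$ and some schedules $(X_i,U_i)$ satisfy
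\[
\tau\ge\sum_i\pi_i(X_i,U_i),\qquad \xi_i\ge\E_{-i}x_i-m_i-X_i\quad\text{a.s.}
\]
This set is convex and upward closed. Taking $x=q$ and the schedules $(q_i,\,q_i(\uc_i-c_i))$ shows that $(\tau,0)\in\A$ for large $\tau$. Let $\tau^*$ be the least $\tau$ with $(\tau,0)$ in the closure of $\A$. We construct an auction of cost at most $\tau^*+\Delta$.

Choose points of $\A$ that converge to $(\tau^*,0)$, with rules $x^k$ and corresponding schedules. Add $(m_i,\,m_i(\uc_i-c))$ to the schedules of seller $i$. This raises the total payment by $\Delta$. Then truncate each schedule $(X,U)$ to
\[
X^\circ=\min(X,q),\qquad U^\circ(c,q)=U(\uc,q)+\int_c^{\uc}X^\circ(s,q)\,ds .
\]
Since $X$ is non-increasing in $c$,
\[
U^\circ(c,q)=\min_{s\in[c,\uc]}\,[\,U(s,q)+q(s-c)\,].
\]
So $U^\circ$ is non-decreasing in $q$, and $(X^\circ,U^\circ)$ is a schedule that costs no more. We obtain schedules $(X_i^k,U_i^k)$ with
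\begin{gather*}
m_i\le X_i^k\le q_i,\qquad (\E_{-i}x_i^k-X_i^k)^+\to0\ \text{ in }L^2,\\
\limsup_k\sum_i\pi_i(X_i^k,U_i^k)\le\tau^*+\Delta .
\end{gather*}

The functions $U_i^k$ are $\uq$-Lipschitz in cost and monotone in capacity. They are pointwise bounded, because $U_i^k(\uc_i,s)\Pr(q_i\ge s)\le\pi_i(X_i^k,U_i^k)$. Helly's selection theorem, applied at rational costs, gives a subsequence with $U_i^k\to U_i$ everywhere.

Let $-X_i$ be the left derivative of $U_i$ in cost (the right derivative at $\lc_i$). Then $(X_i,U_i)$ is a schedule, $m_i\le X_i\le q_i$, and $X_i^k\to X_i$ almost surely. By Fatou's lemma, $\sum_i\pi_i(X_i,U_i)\le\tau^*+\Delta$. A weak limit point $x$ of the $x^k$ is feasible after a change on a null set, and $\E_{-i}x_i\le X_i$ almost surely. Lemma \ref{lem:impl} gives the required auction.

\smallskip\noindent\emph{Step 2: there is no duality gap.}
Let $\tau<\tau^*$. Strict separation gives numbers $\alpha,b$ and functions $\psi_i\in L^2$ with
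\[
\alpha\tau'+\sum_i\E[\psi_i\xi_i]\ \ge\ b\ >\ \alpha\tau\qquad\text{for all }(\tau',\xi)\in\A .
\]
Upward closure gives $\alpha\ge0$ and $\psi_i\ge0$. Since $\A$ contains a point $(\tau',0)$, we have $\alpha>0$, and we normalize $\alpha=1$.

Multiplying one schedule by a large constant shows that each $\psi_i$ satisfies \eqref{eq:valid}. Hence it is admissible. Taking zero schedules, and an $x$ that minimizes $\sum_i\psi_ix_i$ at every profile, gives $\E W(\psi,q)>\tau$. Thus $\sup J\ge\tau^*+\Delta$. With Step 1 and \eqref{eq:weak}, this proves that $\sup J=\OPT$ and that the auction of Step 1 is optimal.

\smallskip\noindent\emph{Step 3: the supremum is attained.}
Take admissible $\psi^k$ with $J(\psi^k)\to\OPT$. They are bounded in $L^1$, since $\E\psi_i^k\le\uc_i$. Koml\'os's theorem \cite{Komlos} states that an $L^1$-bounded sequence has a subsequence whose Ces\`aro means, and those of all further subsequences, converge almost surely to an integrable function. The admissible set is convex and $J$ is concave, so we may assume $\psi^k\to\psi$ almost surely. By Fatou's lemma, each $\psi_i$ satisfies \eqref{eq:valid}.

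Give the seller with the largest $\psi_i^k$ the quantity $\ell_i$, and give all others their capacities. This shows that
\[
0\le W(\psi^k,q)\le(n-1)\,\uq\,\psi^k_{(2)},
\]
where $\psi^k_{(2)}$ is the second largest coordinate. (For $n=1$ we have $W=0$.) Independence and Markov's inequality give
\[
\Pr(\psi^k_{(2)}>v)\le v^{-2}\sum_{i<j}\uc_i\uc_j .
\]
The variables $W(\psi^k,q)$ are therefore uniformly integrable, and $J(\psi)=\OPT$.

Put $\psi_i^*=\bar\psi_i$, with value zero on the null set of capacities where $\psi_i$ is not conditionally integrable. By \eqref{eq:iron}, $\psi_i^*$ satisfies \eqref{eq:valid}. By \eqref{eq:iron}, independence and Jensen's inequality, $J(\psi^*)\ge J(\psi)$. This proves statement 1. An optimal auction has equality throughout \eqref{eq:weak}, so it solves \eqref{eq:lp} almost surely.

\smallskip\noindent\emph{Step 4: lump sums are not used.}
Fix an optimal auction, with allocation $x$, and a seller $i$, with schedule $(X,U)$. Let $x^e$ be the least-norm minimizer over $\F(q)$ of
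\begin{equation}\label{eq:eff}
c_ix_i+\sum_{j\ne i}\psi_j^*x_j .
\end{equation}
Put $X^e=\E_{-i}x_i^e$ and $V(c,q)=\int_c^{\uc}X^e(s,q)\,ds$. By Lemma \ref{lem:lp}, $(X^e,V)$ is a schedule.

Let $\hat U(\cdot,q)$ be the greatest convex minorant of $\min(U,V)(\cdot,q)$, and let $-\hat X$ be its left derivative (the right derivative at $\lc$). Then $\hat U$ is non-decreasing in $q$, $0\le\hat U\le U$, and $\hat U(\uc,q)=0$.

We claim that $\hat X$ lies between $X$ and $X^e$ at each interior cost $c$ where $U$, $V$ and $\hat U$ are differentiable. If $\hat U$ touches $U$ or $V$ at $c$, the derivatives agree and the claim holds. Otherwise $c$ lies in a maximal interval $(c',c'')$ on which $\hat U<\min(U,V)$. There $\hat U$ is affine, and it equals $\min(U,V)$ at both endpoints. By convexity of $U$ and $V$, the two endpoints cannot touch the same function. Suppose $\hat U(c')=U(c')$ and $\hat U(c'')=V(c'')$. Then
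\[
X(c)\le X(c'+)\le\hat X(c)\le X^e(c''-)\le X^e(c).
\]
The other case is symmetric, and the claim follows.

Thus $(\hat X,\hat U)$ is a schedule with $\hat X\ge m_i$. Almost surely $\hat X=(1-\lambda)X+\lambda X^e$ for some $\lambda(\theta_i)\in[0,1]$. The rule $\hat x=(1-\lambda)x+\lambda x^e$ is feasible and gives seller $i$ the interim quantity $\hat X$. Define
\[
L(x,U)=\E[c_ix_i+U]+\sum_{j\ne i}\Big(\uc_jm_j+\E[\psi_j^*(x_j-\ell_j)]\Big).
\]
Applying \eqref{eq:one} to the rivals gives $L(x,U)\le\OPT$. Applying it to $(\hat X,\hat U)$ gives $L(\hat x,\hat U)\ge J(\psi^*)=\OPT$. Since $x^e$ minimizes \eqref{eq:eff},
\[
L(\hat x,\hat U)\le L(x,U)-\E[U-\hat U].
\]
Hence $U=\hat U$ almost surely. Continuity in cost gives $U(\uc,q)=0$ for almost every $q$. Monotonicity in $q$ and our assumption on $Q_i$ extend this to every $q$.

\smallskip\noindent\emph{Step 5: the auction on the full type space.}
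The optimal schedules just obtained satisfy $U_i(\uc_i,q)=0$, and hence $U_i\le q(\uc_i-c)$. Extend them to the deleted capacities by $X_i=q$ and $U_i=q(\uc_i-c)$. They remain schedules. At profiles containing a deleted capacity, put $x=q$.

Lemma \ref{lem:impl} now gives an auction on the full type space with cost $J(\psi^*)$ and payments \eqref{eq:pay}. Admissibility does not depend on null types, so this auction is optimal by \eqref{eq:weak}. Any other optimal auction restricts to an optimal auction on the reduced type space, where Steps 3 and 4 apply. This proves statements 1 and 2 in general. The incentive claims in statement 3 follow from \eqref{eq:pay} and the monotonicity of $x_i$ in $c_i$.
\end{proof}

By Theorem \ref{thm:main}, the optimality of any optimal auction can be certified by exhibiting multipliers. We do this for the prior of Example \ref{ex:one}.

\begin{example}\label{ex:two}
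Let all sellers have that prior, with arbitrary bundles and with demands $D_j\le1$. Take $\psi=2c$ and
\[
A(p,s)=\E[(p-2c)\one\{c\le p,\ q\ge s\}],
\]
so that \eqref{eq:adm} is tight. For $s\in[1,2]$ and $p\le1$, integration gives
\[
A(p,s)=a(s-1)(2-s)\,p^3/3 .
\]
For $p\ge1$ the function continues affinely with slope $2-s$, which is at least $a(s-1)(2-s)$. Also $A(\cdot,s)=A(\cdot,1)$ for $s<1$, and $A(\cdot,s)=0$ for $s>2$. So $A$ is a multiplier and $\psi$ is admissible.

Consider the auction that minimizes $\sum_ic_ix_i$, breaks ties by least norm and pays \eqref{eq:pay}. It ignores the capacity reports and is DSIC. Costs are marginally uniform, so it pays $\E\sum_i2c_ix_i=J(\psi)$ and is optimal. For one unit of one item and $n\ge2$ sellers, this is the second price auction, with cost $2/(n+1)$.
\end{example}

\section{When Dominant Strategies are Optimal}

Call a prior \emph{smooth} if $Q$ is compact and is the support of the capacity, and $f(c|q)$ is continuous on $\Theta$. The usual max--min formula for ironing reads
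\[
\bar H(c,q)=\max_{c'\le c}\ \min_{c''\ge c}\ \E[H\mid \text{cost}\in[c',c''],\ q],
\]
where the average over a single point is the value of $H$. It shows that $\bar H$ is continuous for a smooth prior. Call a smooth prior \emph{weakly regular} if $\bar H$ is non-increasing in $q$. Every smooth regular prior is weakly regular, since it has $\bar H=H$.

\begin{theorem}\label{thm:dsic}
Let seller $1$ have a smooth prior with $\min Q_1>0$. Consider all markets that contain him and in which every other seller is weakly regular. The following are equivalent.
\begin{enumerate}
\item[(a)] The prior of seller $1$ is weakly regular.
\item[(b)] In every such market, the infimum of the cost over DSIC and IR auctions equals $\OPT$.
\item[(c)] In every such market, $\OPT=\E\min_{x\in\F(q)}\sum_i\bar H_ix_i$.
\item[(d)] One admissible $\psi_1$ is part of a maximizer of $J$ in every such market.
\end{enumerate}
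If (a) holds, the allocation $x(\bar H,q)$ of Lemma \ref{lem:lp} with payments \eqref{eq:pay} is optimal, DSIC and ex post IR. If (a) fails, then (b), (c) and (d) already fail among markets with one item and three regular rivals.
\end{theorem}

The value in (c) is the optimal cost when capacities are public. It is also the value of the general program in \cite[Section 3.2]{GN}. The sufficiency of (a) combines Myerson's ironing with the argument of \cite{IK,GN}; the new assertion is its necessity.

\begin{proof}
Assume (a). By Lemma \ref{lem:lp}, $x_i(\bar H,q)$ is non-increasing in $c_i$ and non-decreasing in $q_i$. With payments \eqref{eq:pay}, the auction is therefore DSIC and ex post IR. The allocation depends on $c_i$ only through $\bar H_i$, so by \eqref{eq:iron} and \eqref{eq:myerson} the cost is $J(\bar H)$. By \eqref{eq:weak} the auction is optimal, and (b) and (c) hold. Also (c) implies (d), with $\psi_1=\bar H_1$. It remains to show that (b) and (d) fail when (a) fails.

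Drop the index $1$, and put $d=\min Q$, $\uq=\max Q$ and $Z=\max\bar H$. By continuity there are $c_0<\uc$, $z\in(0,Z)$, $h\in(0,\uc-c_0)$, and sets $Q',Q''\subset Q$ of positive probability, with $Q'$ entirely below $Q''$, such that
\begin{gather*}
\bar H\le z-h\quad\text{on }R'=[c_0,c_0+h]\times Q',\\
\bar H\ge z+h\quad\text{on }R''=[c_0,\uc]\times Q''.
\end{gather*}

\smallskip\noindent\emph{The markets.}
The demand is $\uq+d$ units of one item. Sellers $2$, $3$ and $4$ have costs uniform on $[0,\eta]$, $[z,z+\eta]$ and $[Z,Z+\eta]$, independently of capacity. Sellers $3$ and $4$ have capacities $d$ and $\uq$. Seller $2$ has capacity $\uq$ with probability $\delta$ (state $S$), and capacity $0$ otherwise (state $L$). Call this market $M(\delta)$, and put $\varepsilon=\eta(\uq+d)$. All three rivals are smooth and regular, and $\ell_1=0$.

If seller $1$ supplies $x$, the cheapest way to meet the remaining demand, at the rivals' lowest costs, costs
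\[
g_S(x)=z(d-x)^+\quad\text{or}\quad g_L(x)=zd+Z(\uq-x),
\]
according to the state. At their highest costs the same purchase costs at most $\varepsilon$ more.

\smallskip\noindent\emph{Lower bounds in each state.}
Put $k_S=d\,\E\min(\bar H,z)$ and $k_L=\E[\uc q+g_L(q)]$. We claim that there is $\gamma>0$ such that every schedule with $X\le q$ satisfies
\begin{equation}\label{eq:states}
\pi(X,U)+\E g_L(X)\ge k_L,\qquad \pi(X,U)+\E g_S(X)\ge k_S+\gamma .
\end{equation}
The first inequality follows from \eqref{eq:myerson}, $\bar H\le Z$ and $\E[\bar H|q]=\uc$. For the second, note that
\[
\bar HX+g_S(X)\ge d\min(\bar H,z)+(\bar H-z)^+X+(z-\bar H)^+(d-X)^+ .
\]
By \eqref{eq:myerson}, the excess over $k_S$ is therefore at least
\begin{equation}\label{eq:excess}
\E U(\uc,q)+h\,\E[X\one_{R''}]+h\,\E[(d-X)^+\one_{R'}].
\end{equation}
For $q'\in Q'$ and $q''\in Q''$, the inequality $U(c_0,q')\le U(c_0,q'')$ gives
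\[
hd\le U(\uc,q'')+\int_{c_0}^{\uc}X(c,q'')\,dc+\int_{c_0}^{c_0+h}(d-X(c,q'))^+\,dc .
\]
Average over $q'$ and $q''$, and let $f_0=\min f>0$. It follows that \eqref{eq:excess} is at least
\[
\gamma=hd\,\min\{\Pr(Q''),\ hf_0\Pr(Q''),\ hf_0\Pr(Q')\}.
\]

\smallskip\noindent\emph{A Bayesian auction.}
Suppose that in state $S$ seller $1$ is offered the unit price $p(q)$ for $d$ units. His payment plus $g_S$ then has expectation
\[
d\,\E[\,z+(p(q)-z)F(p(q)|q)\,].
\]
By \eqref{eq:iron}, this equals $k_S$ when $p(q)=\sup\{c:\bar H(c,q)<z\}$, with $\sup\emptyset=\lc$. Approximate this function in probability by Lipschitz functions with values in $[\lc,\uc)$. By bounded convergence, there is a $\Lambda$-Lipschitz $p:Q\to[\lc,\uc-\sigma]$, with $\sigma>0$, for which the expectation is at most $k_S+\gamma/2$. Choose $\delta\in(0,1)$ and then $\eta>0$ such that
\[
\delta d\Lambda\le(1-\delta)\sigma,\qquad \varepsilon<\delta\gamma/2 .
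\]

In $M(\delta)$, make this offer in state $S$. In state $L$, buy the full capacity of seller $1$ at the unit price $\uc$. Buy the full capacity of seller $2$, and cover the rest from seller $3$ first and then from seller $4$. Pay each rival his highest possible cost per unit. The rivals' interim pairs are schedules. Seller $1$ has the rent
\[
U(c,q)=(1-\delta)\,q\,(\uc-c)+\delta d\,(p(q)-c)^+ .
\]
For $c\ge\uc-\sigma$ the second term vanishes. For smaller $c$ the first term grows in $q$ at rate at least $(1-\delta)\sigma$, while the second falls at rate at most $\delta d\Lambda$. Hence $U$ is non-decreasing in $q$, and the auction is BIC and IR. Its payment to seller $1$ plus the expected value of $g_S$ or $g_L$ is at most
\[
k=\delta(k_S+\gamma/2)+(1-\delta)k_L .
\]
So $\OPT\le k+\varepsilon<k+\delta\gamma/2$ in $M(\delta)$.

\smallskip\noindent\emph{Failure of (b).}
Take a DSIC and IR auction in $M(\delta)$, and fix $\theta_{-1}$. Subtract from the rent of seller $1$ its value at the type $(\uc,d)$. This leaves a schedule, and by IR the amount subtracted has non-negative mean. By IR the rivals also receive at least their costs in expectation. Applying \eqref{eq:states} for each $\theta_{-1}$ shows that the auction costs at least
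\[
\delta(k_S+\gamma)+(1-\delta)k_L=k+\delta\gamma/2 .
\]
This bound is strictly above $\OPT$.

\smallskip\noindent\emph{Failure of (d).}
Suppose $\psi_1$ is part of a maximizer of $J$ in both $M(1)$ and $M(0)$. For $s\in\{S,L\}$ put
\[
v_s=\E\min_{0\le x\le q}\,[\psi_1x+g_s(x)].
\]
In each of these two markets, evaluate $J$ at the allocation in which seller $1$ supplies this minimizer and the rivals complete the demand as in $g_s$. This allocation and the $\ell_j$ depend only on $\theta_1$, and $\E\psi_j\le\uc_j$. Hence $J\le v_s+\varepsilon$.

The functions $g_s$ are convex. Jensen's inequality and \eqref{eq:states} therefore give $\OPT\ge k_S+\gamma$ in $M(1)$ and $\OPT\ge k_L$ in $M(0)$. By Theorem \ref{thm:main},
\[
\delta v_S+(1-\delta)v_L\ \ge\ k+\delta\gamma/2-\varepsilon\ >\ k .
\]
But \eqref{eq:valid}, applied to the schedule of seller $1$ in the Bayesian auction above, gives $\delta v_S+(1-\delta)v_L\le k$. This is a contradiction.
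\end{proof}

The prior of Example \ref{ex:one} is smooth but not weakly regular. A DSIC auction is optimal for it in the markets of Example \ref{ex:two}. By Theorem \ref{thm:dsic}, there is another market with such a seller in which every DSIC auction is strictly worse than the optimum.

\section{Conclusion}

For independent, single minded, capacitated sellers with positive conditional cost densities, we have shown the following.
\begin{itemize}
\item An optimal auction exists without any regularity condition. It minimizes virtual costs that solve an explicit concave program.
\item The payment formula of the regular case remains optimal, and truthful cost reports can be made dominant for each capacity report.
\item For smooth priors with capacity bounded away from zero, weak regularity is exactly the condition under which dominant strategies, and a single virtual cost, suffice in all markets with regular rivals.
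\end{itemize}
An explicit description of the optimal tie-breaking rule remains open. It would also be useful to extend the multipliers to sellers whose bundles are private or who offer volume discounts.

\end{document}
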